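\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newproof{proof}{Proof}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\net}{net}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\capa}{cap}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\begin{frontmatter}
\title{An FPTAS for Minimum Cost Dynamic Flows\\ with Exact Deadline and Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the approximability of the \emph{minimum cost dynamic flow problem}, in which $F$ units of flow have to cross a network with transit times by a deadline~$T$. Exact solution is PP-hard, and the classical approximation scheme of Fleischer and Skutella exceeds the deadline. We give a deterministic fully polynomial-time approximation scheme that relaxes no constraint. It sends exactly $F$ units by time~$T$ within the given capacities, at a cost of at most $1+\eps$ times the optimum. This holds even if $F$ is the largest value that can be sent in time. The flow is output explicitly and is piecewise constant with polynomially many pieces. Approximation schemes for minimum cost maximum, minimum cost quickest, and budget-constrained maximum dynamic flows follow.
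\end{abstract}

\begin{keyword}
algorithms \sep dynamic flow \sep minimum cost flow \sep budget constraint \sep approximation
\end{keyword}
\end{frontmatter}

\section{Introduction}

This paper is about dynamic flows (flows over time) in which every unit of flow pays a \emph{usage fee} on each edge that it traverses. Holzhauser, Krumke, and Thielen~\cite{HKT} name the budget-constrained maximum dynamic flow problem as an application of their static budget model, since maximum dynamic flows arise from static minimum cost flows~\cite{FF}. This approach works when the budget restricts the underlying static flow. When it restricts the fees paid over the whole time horizon, one arrives at the minimum cost dynamic flow problem, whose solutions need not come from any static flow.

Klinz and Woeginger~\cite{KW} showed that this problem is NP-hard, even for maximum and for quickest flows, and Kamiyama~\cite{Kam} recently proved PP-hardness on a fixed graph. The time-expanded network gives a pseudo-polynomial algorithm, and Schl\"oter and Weismantel~\cite{SW} found a repeated structure in optimum maximum flows for very long horizons. The closest result to ours is the fully polynomial-time approximation scheme (FPTAS) of Fleischer and Skutella~\cite{FS}, which attains the optimum cost for horizon~$T$ but uses horizon $(1+\eps)T$. For earliest arrival flows, the flow value has been relaxed instead~\cite{GKSS}. Relaxations of this kind can change the cost completely. Take a path with three unit-capacity stages in which the outer stages are free and instantaneous. Let the middle stage consist of an edge with transit time~$1$ and fee~$0$ and an edge with transit time~$0$ and fee~$1$. Then $T-1$ units travel for free, whereas $T$ units cost~$T$.

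We show that no relaxation is needed: the problem has an FPTAS that keeps the deadline, the demand, and the capacities exact (Theorem~\ref{thm:main}). We are not aware of an earlier polynomial-time algorithm with any constant guarantee under these conditions.

The algorithm computes polynomially many points in time and then finds, by linear programming, the cheapest flow that changes only at these points. The points come from the dual problem, which we read as a monotone family of Ford--Fulkerson cuts indexed by a price level. We average and coarsen this family along the \emph{price} axis, as Fleischer and Skutella do with flows along the time axis (Section~\ref{sec:pot}). Plain averaging would destroy flow conservation at a cost comparable to the optimum. We therefore grant a small discount on each fee to flow that waits, which makes the loss of second order (Section~\ref{sec:near}). The remaining errors are absorbed in Sections~\ref{sec:far} and~\ref{sec:approx}.

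\section{Preliminaries}

\subsection{Problem Definition}

An instance consists of a directed multigraph $G=(V,E)$ with a source~$s$, a sink~$t$, capacities~$u_e$, transit times~$\tau_e$, usage fees~$b_e$, a horizon~$T$, and a demand~$F$. All numbers are non-negative integers in binary encoding. We may assume that no edge enters~$s$ or leaves~$t$. All other nodes are called \emph{inner} nodes.

A \emph{pseudoflow}~$f$ assigns to each edge a measurable function $f_e\colon\mathbb{R}\to[0,u_e]$ that vanishes outside $[0,T-\tau_e)$. Its cost and its excess at a node~$v$ are
\[
 b(f)=\sum_{e}b_e\int f_e,\qquad
 \ex_v(\theta)=\sum_{e\in\delta^-(v)}\int_0^{\theta-\tau_e}f_e-\sum_{e\in\delta^+(v)}\int_0^{\theta}f_e .
\]
It is a \emph{dynamic flow} of value $|f|=\ex_t(T)$ if $\ex_v\geq0$ and $\ex_v(T)=0$ at all inner nodes. Thus, flow may wait at nodes. We assume that a dynamic flow of value~$F$ exists and denote the least cost of such a flow by $\OPT$.

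For a finite set $S\subset\mathbb{Z}$ of \emph{breakpoints}, which always includes $0$ and all $T-\tau_e$, let $\F(S)$ be the set of pseudoflows that are constant between consecutive breakpoints. Averaging a pseudoflow over each interval $[\theta,\theta+1)$, $\theta\in\mathbb{Z}$, preserves its cost and its excesses at integral times. Hence, the discrete and the continuous model have the same optimum, and a non-integral breakpoint can be replaced by the two adjacent integers.

\subsection{Cuts}

A \emph{cut} is a vector $a\in[0,T]^V$ with $a_s=0$ and $a_t=T$. For $e=(v,w)$, let $r_e(a)=a_w-a_v-\tau_e$, and put
\[
 \capa(a)=\sum_e u_e\,r_e(a)^+,\qquad
 \net(f,a)=\sum_e\int_{a_v}^{a_w-\tau_e}f_e=\sum_v\ex_v(a_v),
\]
where the integrals are signed. By Ford and Fulkerson~\cite{FF}, the maximum value of a dynamic flow is the integer $F_{\max}=\min_a\capa(a)$, and a maximum flow with polynomially many breakpoints can be found in polynomial time. Let
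\[
 \val(f)=\min_a\net(f,a)=\ex_t(T)+\sum_{v\text{ inner}}\min_\theta\ex_v(\theta).
\]
On $\F(S)$, this concave function can be handled by a linear program of size polynomial in $|S|$. It equals $|f|$ for dynamic flows, and the following lemma shows that pseudoflows suffice.

\begin{lemma}\label{lem:trim}
Given $f\in\F(S)$, a piecewise constant dynamic flow~$g$ with $b(g)\leq b(f)$ and $|g|\geq\val(f)$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $n_v=-\min\ex_v$. At each inner node~$v$, we cancel the first $y_v$ units that leave~$v$. Let $\psi_v(y)$ be the amount that is thereby canceled on edges entering~$v$. It is a sum of non-decreasing piecewise linear functions of single variables. We seek~$y$ with $y_v=\min\{o_v,n_v+\psi_v(y)\}$, where $o_v$ is the total outflow of~$v$.

The vector~$0$ satisfies these conditions with ``$\leq$''. Maximize $\sum_vy_v$ subject to these inequalities while keeping each variable in its current linear piece. At the optimum, either equality holds everywhere or some variable can move on to its next piece. So polynomially many linear programs suffice. Afterwards, all inner excesses are non-negative, and the sink has lost $\sum_v(y_v-\psi_v(y))\leq\sum_vn_v$ units.

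In the same way, we then cancel the last $y_v$ units that enter~$v$, where $y_v$ equals $\ex_v(T)$ plus the amount canceled on edges leaving~$v$. Up to the cutoff time of~$v$, its excess can only grow. After that time, it decreases to zero. The inflow of~$t$ is unchanged. \qed
\end{proof}

\subsection{Potentials}\label{sec:prelpot}

From here until the end of Section~\ref{sec:break}, each edge with $b_e>0$ is replaced by a path of three edges. The first has transit time~$\tau_e$, and the others have transit time~$0$. The middle one, called a \emph{toll}, has fee~$b_e$ and infinite capacity. The outer ones have fee~$0$ and capacity~$u_e$. Since flow may wait, the instance is equivalent. Edges other than tolls are \emph{ordinary}, their total capacity is~$\bar u$, and $\capa$ now counts only these edges.

Fix a rational \emph{price} $P>0$. A \emph{potential}~$\pi$ consists of non-increasing, right-continuous functions $\pi_v\colon\mathbb{R}\to[0,P]$ that equal~$P$ before time~$0$ and~$0$ from time~$T$ on, with $\pi_s=0$ and $\pi_t=P$ on $[0,T)$. It is \emph{integral} if it jumps only at integers and is constant elsewhere. Equivalently, a potential is a non-increasing family of cuts $\alpha(q)$, indexed by the \emph{levels} $q\in[0,P)$, where
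\[
 \pi_v(\theta)>q\iff\theta<\alpha_v(q).
\]
We use both descriptions interchangeably. By Fubini's theorem,
\begin{align*}
 \langle f,\pi\rangle&:=\sum_{e=(v,w)}\int f_e(\theta)\bigl(\pi_w(\theta+\tau_e)-\pi_v(\theta)\bigr)\dd\theta=\int_0^P\net(f,\alpha(q))\dd q,\\
 D(\pi)&:=\sum_{e\text{ ordinary}}u_e\int\bigl(\pi_w(\theta+\tau_e)-\pi_v(\theta)\bigr)^+\dd\theta=\int_0^P\capa(\alpha(q))\dd q .
\end{align*}

A \emph{system}~$\C$ is a finite list of constraints on inner nodes, of three kinds:
\begin{itemize}
\item \emph{toll constraints} $\alpha_w(q+\beta)\leq\alpha_v(q)+\sigma$ for all~$q$, with $\beta\geq1$ and $\sigma\geq0$;
\item \emph{floors} $\alpha_v(q)\geq z$ for $q<\gamma$, with $z\leq T$ and $0<\gamma\leq P/2$;
\item \emph{ceilings} $\alpha_v(q)\leq z$ for $q\geq P-\gamma$, with $z\geq0$ and $0<\gamma\leq P/2$.
\end{itemize}
Floors and ceilings are called \emph{pins}, and $\gamma$ is their \emph{height}. A floor says that $\pi_v\geq\gamma$ before time~$z$. Reversing the edges, the time, and the levels exchanges floors and ceilings.

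For $c\geq1$, the weaker system~$\C^c$ arises by multiplying each~$\beta$ by~$c$ and dividing each~$\gamma$ by~$c$. Let $\Phi(\C)$ be the infimum of~$D$ subject to~$\C$. Giving all inner nodes the potential $P/2$ shows that
\[
 \Phi(\C)\leq R:=(P+2+1/P)^2\,T\bar u .
\]

Let $\T$ contain, for each toll $e=(v,w)$, the constraint with $\beta=b_e$ and $\sigma=0$, which says that $\pi_w\leq\pi_v+b_e$. If $\pi$ satisfies~$\T^c$ and $g$ is a dynamic flow, then $D(\pi)\geq\langle g,\pi\rangle-c\,b(g)\geq P|g|-c\,b(g)$. Hence,
\begin{equation}\label{eq:weak}
 \Phi(\T^c)\geq PF-c\cdot\OPT .
\end{equation}
Restricting the breakpoints leads to the convex function
\[
 D_S^c(\pi)=\sup_{f\in\F(S)}\bigl(\langle f,\pi\rangle-c\,b(f)\bigr).
\]
It grows with~$S$, decreases with~$c$, and is at most $D(\pi)$ if $\pi$ satisfies~$\T^c$. Linear programming duality gives
\begin{equation}\label{eq:minimax}
 \max_{f\in\F(S)}\bigl(P\val(f)-b(f)\bigr)=\min_{\pi\text{ integral}}D_S^1(\pi).
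\end{equation}

The following pigeonhole argument is used twice.

\begin{lemma}\label{lem:ladder}
If $R\geq E_0\geq\dots\geq E_N\geq0$ and $2^N\delta\geq R+\delta$, then $2E_{j+1}-E_j\geq E_N-\delta$ for some $j<N$.
\end{lemma}

\begin{proof}
Otherwise, $E_j-E_N+\delta>2(E_{j+1}-E_N+\delta)$ for all~$j$, so $R+\delta>2^N\delta$. \qed
\end{proof}

\section{Computing Potentials}\label{sec:pot}

Let $d(q)=q(P-q)/P$. This function is $1$-Lipschitz and lies between $\min\{q,P-q\}$ and half of that value. The \emph{$(\rho,\rho_0)$-grid} consists of $0$, $P$, the points $\frac P2(1+\rho)^{-j}$ for $j\geq0$ down to the first one below~$\rho_0$, and their mirror images about $P/2$. We denote the grid points by $q_0<q_1<\cdots$ and call the intervals $(q_j,q_{j+1}]$ \emph{cells}. Apart from the two extreme cells, the cell at level~$q$ has width $\Theta(\rho\,d(q))$.

\begin{lemma}\label{lem:LP}
Let a system~$\C$ and $\eps,\delta\in(0,1)$ be given. Let $1/\rho$ and $\log(1/\rho_0)$ exceed a suitable polynomial in $1/\eps$, $\log(1/\delta)$, and the encoding length of the data. Then a linear program of polynomial size yields a number $\tilde\Phi\leq\Phi(\C)$ and a potential with $D\leq\tilde\Phi$ such that $\alpha$ is continuous, is linear on each cell, and satisfies~$\C^{1+\eps}$ with each~$\sigma$ replaced by $\sigma+\delta$.
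\end{lemma}

\begin{proof}
The variables are the cuts $\alpha(q_j)$. Each constraint needs to be imposed only at the kinks and endpoints of a piecewise linear function of~$q$. We minimize the trapezoidal sum for $\int\capa(\alpha(q))\dd q$, which is an upper bound on~$D$ by convexity. It remains to turn an arbitrary~$\alpha$ that satisfies~$\C$ into a solution of value at most $D(\alpha)$.

Let $\eps'=\eps/5$, and let $n$ be a large multiple of $\log(2T(P+1)/(\eps\delta))$. Draw $\lambda\in[-\eps',\eps']$ with density~$k$ proportional to $\exp(-n|\lambda|/\eps')$. Let $\varphi$ be the inverse of the bijection $q\mapsto q-\lambda d(q)$ of $[0,P]$, and put $\tilde\alpha(q)=\E\,\alpha(\varphi(q))$. Jensen's inequality and a substitution give
\[
 D(\tilde\alpha)\leq\E\int_0^P\capa(\alpha(p))\,(1-\lambda d'(p))\dd p=D(\alpha),
\]
because $\E\lambda=0$. Since $\varphi'\geq1/(1+\eps')$, the toll constraints hold for~$\tilde\alpha$ with $\beta_1=(1+\eps')\beta$ in place of~$\beta$.

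Let $\bar\alpha(q_j)$ be the mean of~$\tilde\alpha$ weighted by the hat function at~$q_j$, and interpolate linearly. By Jensen's inequality, the trapezoidal sum of~$\bar\alpha$ is at most $D(\tilde\alpha)$. Moreover, $\bar\alpha(q)$ is an average of values of~$\tilde\alpha$ within distance $3\Delta(q)$ of~$q$, where $\Delta(q)=2\rho\,d(q)+\rho_0$. This yields the pins of~$\C^{1+\eps}$.

Now fix a toll constraint and a level~$q$, and let $\beta_2=(1+\eps)\beta$. If $\eps'\beta\geq6\Delta(q)$, then each point averaged at $q+\beta_2$ exceeds each point averaged at~$q$ by at least~$\beta_1$, and we are done. Otherwise, $d(q)\geq1$, and all points involved lie in an interval of length $\mathcal{O}(\rho\,d(q)/\eps')$ around~$q$. Let $\omega^-$ and $\omega^+$ be the extreme values on this interval of
\[
 -\tilde\alpha_w'(x)=\int\frac{1}{d(p)}\,k\Bigl(\frac{p-x}{d(p)}\Bigr)\,|\mathrm{d}\alpha_w(p)| .
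\]
For fixed~$p$ and small~$\rho$, the factor $k(\cdot)$ either varies by a ratio of at most $1+\eps'$ on the interval or is $\mathcal{O}(ne^{-n}/\eps')$ throughout. Hence, $\omega^+\leq(1+\eps')\omega^-+\delta/P$.

The centroids of consecutive hat functions differ by at least $1-\eps'$ times the cell width, so $\bar\alpha_w$ decreases at rate at least $(1-\eps')\omega^-$ there. Thus,
\[
 \bar\alpha_w(q+\beta_2)\leq\bar\alpha_w(q)-(1-\eps')\beta_2\omega^-\leq\bar\alpha_w(q)-\beta_1\omega^++\delta\leq\bar\alpha_v(q)+\sigma+\delta,
\]
where the last step averages the toll constraint of~$\tilde\alpha$. \qed
\end{proof}

\begin{corollary}\label{cor:int}
Let $\C$ consist of~$\T^c$ and pins with integral~$z$. In polynomial time, we can compute a number $\tilde\Phi(\C)\leq\Phi(\C)$ such that some integral potential satisfies~$\C^{1+\eps}$ and has $D\leq\tilde\Phi(\C)$.
\end{corollary}

\begin{proof}
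Apply Lemma~\ref{lem:LP} with $\eps/2$ and $\delta\leq\eps/(2P)$, and average~$\pi$ over unit time intervals. This keeps the pins and does not increase~$D$. Before averaging, each toll satisfies $\int(\pi_w-\pi_v-(1+\eps/2)\beta)^+\leq P\delta$. Afterwards, it therefore satisfies $\pi_w-\pi_v\leq(1+\eps)\beta$. \qed
\end{proof}

\section{Computing Breakpoints}\label{sec:break}

In view of \eqref{eq:weak} and~\eqref{eq:minimax}, we want a set~$S$ for which $D_S^1$ is large at every integral potential. We first treat potentials that are within a polynomial factor of a computed one.

\subsection{Nearby Potentials}\label{sec:near}

Let $\C$ consist of~$\T^c$ and some pins. Let $\eps,\delta\in(0,1/10)$ and $M\geq1$, and let $N$ be an integer with
\begin{equation}\label{eq:N}
 2^N\geq\bigl(RMN/(\eps\delta)\bigr)^{C_0}.
\end{equation}
Put $\eta=(\eps/(MN))^{C_1}$. Here, $C_0\gg C_1$ are sufficiently large absolute constants. We write $A\lesssim B$ if $A\leq(MN/\eps)^{\mathcal{O}(1)}B$ with an exponent that does not depend on $C_0$ or~$C_1$. Finally, let
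\[
 \Psi=\Phi(\C)-\Phi(\C^{1+2\eps})+\delta .
\]

\paragraph{Soft constraints}
Let $I=\lceil\eta^{-2}\rceil$ and $c_i=1+\eps+i\eps/I$, and define
\[
 \sigma(x)=T\,(1+N/I)^{-(x-c_0)I/\eps}.
\]
The logarithmic derivative of~$\sigma$ is at most $N/\eps$ in absolute value, and $\sigma(c_I)\leq T2^{-N}$. Put $\sigma_i=\sigma(c_i)$ for $i<I$, and $\sigma_I=0$.

The system~$\C'$ replaces each constraint of~$\C$ by $I+1$ \emph{options} $i=0,\dots,I$. For a toll constraint, option~$i$ has parameters $(c_i\beta,\sigma_i)$. For a floor, it has parameters $(z-\sigma_i,\gamma/c_i)$, and for a ceiling $(z+\sigma_i,\gamma/c_i)$. Option~$I$ shows that $\Phi(\C')\geq\Phi(\C^{1+2\eps})$.

We apply Lemma~\ref{lem:LP} to~$\C'$ with parameters $\eta^2$ and $T2^{-N}$, on a grid with $\rho\leq\eta^3$ and $\rho_0\leq2^{-N}/8$. The result is the \emph{reference potential}~$\pi$, with cuts~$\alpha$ and speeds $\omega_v=-\alpha_v'$. It satisfies the pins of~$\C^{1+3\eps}$. Let $S$ consist of all times $\alpha_v(q_j)$ and $\alpha_v(q_j)-\tau_e$, rounded up and down. This ends the computation, and the rest of the subsection proves the following lemma.

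\begin{lemma}\label{lem:near}
Let $\hat\pi$ be an integral potential that satisfies the pins of~$\C$, and suppose that $y=\hat\pi-\pi$ satisfies
\begin{equation}\label{eq:close}
 |y_v(\theta)|\leq M\bigl(d(\pi_v(\theta))+2^{-N}\bigr)\quad\text{for all $v$ and $\theta$.}
\end{equation}
Then $D_S^c(\hat\pi)\geq2\Phi(\C^{1+2\eps})-\Phi(\C)-\delta$.
\end{lemma}

Let $\hat\sigma(x)=\sigma(x-3\eta^2)+T2^{-N}$. By monotonicity of~$\alpha$, for each toll constraint, floor, and ceiling of~$\C$, the respective \emph{gap}
\begin{align*}
 G(q,q')&=\hat\sigma\bigl((q'-q)/\beta\bigr)+\alpha_v(q)-\alpha_w(q'),\\
 G(q)&=\hat\sigma(\gamma/q)+\alpha_v(q)-z,\\
 G(q)&=\hat\sigma\bigl(\gamma/(P-q)\bigr)+z-\alpha_v(q)
\end{align*}
is non-negative at all levels. We call the argument of~$\hat\sigma$ the \emph{stretch}.

\paragraph{Flows on levels}
A \emph{level flow} has a density $x_e(p)\in[0,u_e]$ on each ordinary edge, which does not change the level~$p$, together with a measure on \emph{particles}. A toll particle with option~$i$ leaves~$v$ at a level~$p$ and enters~$w$ at level $p'=p+c_i\beta$. A floor particle leaves~$v$ at a level $p<\gamma/c_i$, and a ceiling particle enters~$v$ at a level $p\geq P-\gamma/c_i$. Flow is conserved at each inner node and each level.

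The \emph{value}~$W$ of a level flow is $\sum_e\int x_e(p)\,r_e(\alpha(p))\dd p$ minus the integral, over all particles, of the slack of~$\alpha$ in the particle's constraint of~$\C'$. By conservation, $W$ does not depend on~$\alpha$. Below, integrals without a variable are taken over the particles.

\begin{lemma}\label{lem:static}
There is a level flow that uses only levels in $[2^{-N},P-2^{-N}]$, has total particle mass at most~$R$, and satisfies $W\geq\Phi(\C')-2^{1-N}R$ and $\int\sigma_i\leq\Psi$.
\end{lemma}

\begin{proof}
Choose a unit that divides~$P$ and all $\beta$ and~$\gamma$ in~$\C'$. Minimize~$D$ subject to~$\C'$ over all real-valued~$\alpha$ with $\alpha_s=0$ and $\alpha_t=T$ that are constant on unit intervals of levels, without requiring monotonicity. The dual of this finite linear program asks for a level flow of maximum value.

Given a solution~$\alpha$, truncate each~$\alpha_v$ to $[0,T]$ and sort its values decreasingly. Neither step increases~$D$ or violates a pin, and truncation keeps the toll constraints. Suppose that $\alpha_w(q+\beta)>\alpha_v(q)+\sigma$ after sorting, with levels counted in units. Before sorting, $\alpha_w$ was at least the left-hand value at $q+\beta+1$ or more levels, and $\alpha_v$ was at most $\alpha_v(q)$ at $P-q$ or more levels. After a shift by~$\beta$, these two sets intersect, which is a contradiction. So some level flow has value at least $\Phi(\C')$.

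Decompose it into paths and cycles, and delete the cycles, which have non-positive value. Levels never decrease along a path, so each path contains an ordinary edge. Hence, the paths have mass at most~$P\bar u$, and each has at most $P+2$ particles. A path that uses a level outside $[2^{-N},P-2^{-N}]$ starts or ends with an ordinary edge at such a level. These paths have mass at most $2^{1-N}\bar u$ and value at most~$T$ per unit, and we delete them.

Finally, a potential that satisfies~$\C$ has slack at least~$\sigma_i$ at each particle. Thus, $W\leq\Phi(\C)-\int\sigma_i$. \qed
\end{proof}

\paragraph{Smoothing}
We move all levels by a random map with two parameters. The second parameter allows both ends of a toll particle to be shifted by the same amount. Let
\[
 \Lambda(q)=\frac1{2N}\ln\frac{q+2^{-N}}{P-q+2^{-N}},\qquad
 \chi(q)=q-\bigl(\lambda+\mu\Lambda(q)\bigr)d(q),\qquad\varphi=\chi^{-1}.
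\]
Under the \emph{narrow} distribution, $\lambda/\eta$ and $\mu/\eta$ are independent and have a fixed smooth even density supported on $[-1,1]$. Under the \emph{wide} distribution, $(\lambda,\mu)$ is uniform on $[-7\eta,7\eta]\times[-\eta,\eta]$. We denote the expectations by $\E$ and~$\E^*$, and the densities of $\varphi(p)$ by $k_p$ and~$k_p^*$. Let $h(p)=\eta\,d(p)$.

\begin{lemma}\label{lem:kernel}
\begin{enumerate}
\item[(a)] Under both distributions, $\varphi'=1+\mathcal{O}(\eta)$ and the mean of~$\varphi'$ is $1+\mathcal{O}(\eta^2)$. Moreover, $\int_0^Pk_p(q)\dd p=\int_0^Pk^*_p(q)\dd p=1$.
\item[(b)] With $h=h(p)$, the density $k_p(q)$ vanishes for $|q-p|\geq3h$ and is $\mathcal{O}(1/h)$, and its derivatives in $p$ and~$q$ are $\mathcal{O}(1/h^2)$. The density $k^*_p(q)$ vanishes for $|q-p|\geq9h$ and is $\Omega(1/h)$ for $|q-p|\leq5h$.
\item[(c)] Let $2^{-N}\leq p<p'\leq P-2^{-N}$, $q=\varphi(p)$, $q'=\varphi(p')$, and $\partial=\partial_q+\partial_{q'}$. Every Lipschitz function~$H$ satisfies
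\[
 |\E\,\partial H(q,q')|\lesssim\E^*|H(q,q')|\,/\min\{h(p),h(p')\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $d'$, $dd''$, $\Lambda$, $d\Lambda'$, and $d^2\Lambda''$ are bounded by absolute constants. Hence, $\varphi'(p)=1+\lambda d'(p)+\mu(\Lambda d)'(p)+\mathcal{O}(\eta^2)$. Both parameters have mean zero, and $\int k_p(q)\dd p$ is the mean of $\chi'(q)$. This proves~(a).

Part~(b) follows by differentiating $\Pr[\varphi(p)\leq q]=\Pr[\lambda\leq(q-p)/d(q)-\mu\Lambda(q)]$ for fixed~$\mu$.

For~(c), let $\nu=\chi'/d$. The gradient of~$q$ with respect to $(\lambda,\mu)$ is $(1,\Lambda(q))/\nu(q)$, and likewise for~$q'$. Define a vector field~$\xi$ on the parameter space by $\xi_1+\xi_2\Lambda(x)=\nu(x)$ for $x\in\{q,q'\}$. Then $\xi$ moves both $q$ and~$q'$ at unit speed, and $\xi_2$ is the mean of $\mathrm{d}\nu/\mathrm{d}\Lambda$ between $\Lambda(q)$ and~$\Lambda(q')$.

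On $[q,q']$, the function $1/\Lambda'$ is a quadratic polynomial with $1/\Lambda'\lesssim d$. So $\nu$ and its first two derivatives with respect to $(\Lambda,\lambda,\mu)$ are $\lesssim1/d$ in absolute value. Since $d$ is concave, $|\xi|+|\operatorname{div}\xi|\lesssim1/\min\{d(p),d(p')\}$. For the narrow density~$K$, integration by parts gives
\[
 \E\,\partial H=-\iint\operatorname{div}(K\xi)\,H\dd\lambda\dd\mu .
\]
As $K$ and $\eta|\nabla K|$ are at most a constant times the wide density, (c) follows. \qed
\end{proof}

Take the level flow of Lemma~\ref{lem:static}. Let $x_e^*(q)=\int x_e(p)k^*_p(q)\dd p$, which lies in $[0,u_e]$ by~(a). For each particle, let $\bar G$ and~$\bar\sigma$ be the wide expectations of $G$ and~$\hat\sigma$ after its levels have been moved by~$\varphi$.

By~(a), $\varphi$ multiplies the stretch by a factor $1+\mathcal{O}(\eta)$ whose mean is $1+\mathcal{O}(\eta^2)$. Taylor's formula thus gives
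\[
 \bar\sigma-\sigma_i\lesssim\eta^2\sigma_i+T2^{-N}.
\]
(If the stretch exceeds~$2$, then $\hat\sigma\leq2T2^{-N}$ throughout.) Write $r_e(q)=r_e(\alpha(q))$ and $\Gamma_e=\int\bigl((u_e-x_e^*)r_e^++x_e^*r_e^-\bigr)\dd q$. The map~$\varphi$ preserves conservation and the total flow on each edge, so
\[
 \Gamma:=\sum_{e\text{ ordinary}}\Gamma_e+\int\bar G=D(\pi)-W+\int(\bar\sigma-\sigma_i).
\]
All terms of~$\Gamma$ are non-negative, and $D(\pi)\leq\Phi(\C')$. Lemma~\ref{lem:static} and~\eqref{eq:N} therefore yield
\begin{equation}\label{eq:gap}
 \Gamma\lesssim\eta^2\Psi,\qquad\int\bar\sigma\lesssim\Psi,\qquad\Phi(\C')-D(\pi)\lesssim\eta^2\Psi .
\end{equation}
The factor~$\eta^2$ is the purpose of the soft constraints, because the passage from levels to time will lose a factor~$1/\eta$.

\paragraph{From levels to time}
Let $\bar k_p$ arise by averaging~$k_p$ over each cell, and let $\bar x_e(q)=\int x_e(p)\bar k_p(q)\dd p\in[0,u_e]$. To a node~$v$ and a level~$p$, we assign the measure $\bar m_{v,p}=\bar k_p(\pi_v(\theta))\dd\theta$ on the time axis. For an ordinary edge $e=(v,w)$ and for a toll particle, respectively, put
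\begin{align*}
 Q_e&=\int\bar x_e(\pi_w(\theta))\,y_w(\theta)\dd\theta-\int\bar x_e(\pi_v(\theta))\,y_v(\theta)\dd\theta,\\
 Q&=\int y_w\dd\bar m_{w,p'}-\int y_v\dd\bar m_{v,p}.
\end{align*}
For a pin particle, $Q$ has only the term for the end that exists. Since $y_s=y_t=0$, conservation gives
\begin{equation}\label{eq:cons}
 \sum_{e\text{ ordinary}}Q_e+\int Q=0 .
\end{equation}

\begin{lemma}\label{lem:ord}
There is a pseudoflow $f\in\F(S)$ that avoids the tolls such that each ordinary edge $e=(v,w)$ satisfies
\[
 u_e\int r_e^+\dd q+Q_e-\int f_e(\theta)\bigl(\hat\pi_w(\theta+\tau_e)-\hat\pi_v(\theta)\bigr)\dd\theta\lesssim\Gamma_e/\eta .
\]
\end{lemma}

\begin{proof}
We omit the index~$e$. Let $J_j$ be the absolute jump of~$\bar x$ at~$q_j$. Apply Lemma~\ref{lem:kernel}(a,b) to both $x$ and $u-x$. For all $q\in(q_j,q_{j+1}]$, this gives
\[
 \bar x\lesssim x^*,\qquad u-\bar x\lesssim u-x^*,\qquad J_j\lesssim(\rho/\eta)\min\{x^*,u-x^*\}.
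\]
(Near $0$ and~$P$, both $\bar x$ and~$x^*$ vanish.) Since $r$ is linear on each cell, we obtain
\begin{equation}\label{eq:jumps}
 \int(u\,r^+-\bar x\,r)\dd q\lesssim\Gamma_e,\qquad\sum_jd(q_j)J_j|r(q_j)|\lesssim\Gamma_e/\eta .
\end{equation}

For $\theta\in\mathbb{R}$, let $a=\pi_v(\theta)$ and $a'=\pi_w(\theta+\tau)$. Let $m$ be the median of $a$, $a'$, and $P/2$, and set $f(\theta)=\bar x(m)$. With $y_w$ evaluated at $\theta+\tau$, we have
\begin{multline*}
 f\cdot(\hat\pi_w-\hat\pi_v)-\int_a^{a'}\bar x-\bigl(\bar x(a')y_w-\bar x(a)y_v\bigr)\\
 =\int_a^{a'}(f-\bar x)+(f-\bar x(a'))y_w-(f-\bar x(a))y_v .
\end{multline*}
The function~$d$ increases on the way from $a$ or~$a'$ to~$m$. By~\eqref{eq:close}, the right-hand side is thus $\lesssim\sum d(q_j)J_j$ in absolute value, where the sum runs over the grid points that separate $a$ from~$a'$. The point~$q_j$ does so for a time of length $|r(q_j)|$. Integration over~$\theta$ and~\eqref{eq:jumps} give the claimed bound.

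Outside $[0,T-\tau)$, we have $\hat\pi_w(\theta+\tau)\leq\hat\pi_v(\theta)$, so we may set $f=0$ there. Since $\hat\pi$ is integral, we may also average~$f$ over unit intervals. Then $f\in\F(S)$. \qed
\end{proof}

\begin{lemma}\label{lem:particle}
If $D_S^c(\hat\pi)<\infty$, then each particle satisfies
\[
 Q\lesssim Z:=\bar G/\eta+\bar\sigma\rho/\eta^2 .
\]
\end{lemma}

\begin{proof}
The measure $\bar m_{v,p}$ has density $\mathcal{O}(1/h)$ and vanishes after time $\alpha_v(p-4h)$, where $h=h(p)$. Under the wide distribution, $\varphi(p)\leq p-4h$ has constant probability. Hence, for all~$\theta$,
\begin{equation}\label{eq:tail}
 \bar m_{v,p}([\theta,\infty))\lesssim\E^*\bigl(\alpha_v(\varphi(p))-\theta\bigr)^+/h,
\end{equation}
and the mirrored bound holds for $(-\infty,\theta)$.

Consider a floor particle. On the support of $\bar m_{v,p}$, we have $\pi_v<\gamma$, so $y_v\geq0$ before time~$z$. The mass after time~$z$ is $\lesssim\bar G/h$ by~\eqref{eq:tail}, and $|y_v|\lesssim d(p)$ there. This proves the claim for floors, and ceilings are symmetric.

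Now consider a toll particle. By symmetry, we may assume that $d(p)\leq d(p')$, so $p\leq2d(p)$. Let $q=\varphi(p)$ and $q'=\varphi(p')$, and abbreviate $\bar m_v=\bar m_{v,p}$ and $\bar m_w=\bar m_{w,p'}$. Let $\beta^*$ be the least value of $q'-q$ on the narrow support. Since $c_i\geq1+\eps$, we have $\beta^*\geq\beta$.

\emph{Step 1: using the toll.} Let $q^+$ be the first grid point above $p+9h$, and let $\theta_0=\alpha_v(q^+)$. On the wide support, $G\geq(\theta_0-\alpha_w(q'))^+$. So the part of~$\bar m_w$ before~$\theta_0$ has mass $\lesssim\bar G/h(p')$.

The part from~$\theta_0$ on, averaged over unit intervals, is a pseudoflow in $\F(S)$ on the toll, and so are all of its multiples. As $D^c_S(\hat\pi)$ is finite, the integral of $\hat\pi_w-\hat\pi_v-\beta$ against this part is non-positive.

Let $U(\theta)=\hat\pi_v(\max\{\theta,\theta_0\})$. This function is non-increasing, satisfies $0\leq U\lesssim d(p)$ by~\eqref{eq:close}, and equals~$\hat\pi_v$ on the support of~$\bar m_v$. On the support of~$\bar m_w$, both $|y_w|$ and $|U+\beta^*-\pi_w|$ are $\lesssim d(p')$. Up to an error $\lesssim\bar G/\eta$, we thus get
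\[
 Q\leq\int U\dd(\bar m_w-\bar m_v)+\int(\beta^*-\pi_w)\dd\bar m_w+\int\pi_v\dd\bar m_v .
\]
It therefore suffices to prove that, for all~$\theta$,
\begin{align}
 (\bar m_w-\bar m_v)\bigl((-\infty,\theta)\bigr)&\lesssim Z/d(p),\label{eq:cum}\\
 \int(\beta^*-\pi_w)\dd\bar m_w+\int\pi_v\dd\bar m_v&\lesssim Z.\label{eq:lin}
\end{align}

\emph{Step 2: without cell averages.} Define $m_v$ and~$m_w$ like $\bar m_v$ and~$\bar m_w$, with $k$ in place of~$\bar k$. Then $\int\phi\dd m_v=\E[\omega_v(q)\phi(\alpha_v(q))]$ for every function~$\phi$, and similarly for~$w$. Consider
\[
 H=\min\{\alpha_v(q),\theta\}-\min\{\alpha_w(q')-\hat\sigma((q'-q)/\beta),\theta\}.
\]
We have $0\leq H\leq G$. Since $\partial$ leaves $q'-q$ fixed,
\[
 \partial H\geq\omega_w(q')\mathbf{1}[\alpha_w(q')<\theta]-\omega_v(q)\mathbf{1}[\alpha_v(q)<\theta]
\]
almost everywhere. Lemma~\ref{lem:kernel}(c) gives~\eqref{eq:cum} for $m_v$ and~$m_w$. For these measures, the left-hand side of~\eqref{eq:lin} is
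\[
 \E[(\beta^*-q')\omega_w+q\,\omega_v]\leq\E[q(\omega_v-\omega_w)]=\E\,G-\E\,\partial(qG),
\]
which is $\lesssim\bar G/\eta$ by Lemma~\ref{lem:kernel}(c).

\emph{Step 3: bounding the speeds.} Let $\Delta=\rho\,d(p)$ and $Y=\bar G\eta/\rho+\bar\sigma$. Fix a cell within distance~$4h$ of~$p$, and let $\ell$ be the minimum of $\beta\eps/N$ and half of its width. The inequality $G(q+\ell,q')\geq0$ implies
\[
 \alpha_v(q)-\alpha_v(q+\ell)\leq G(q,q')+2\hat\sigma,
\]
and $\hat\sigma\leq2\bar\sigma$ on the wide support. The level~$q$ falls into the lower half of the cell with wide probability $\Omega(\rho/\eta)$. Taking the expectation on this event, and arguing symmetrically for~$w$, we find
\begin{equation}\label{eq:speed}
 \min\{\beta,\rho\,d(p)\}\,\omega_v\lesssim Y\ \text{ near }p,\qquad
 \min\{\beta,\rho\,d(p')\}\,\omega_w\lesssim Y\ \text{ near }p'.
\end{equation}

If $\beta<\Delta$, then also $|\alpha_w(q)-\alpha_v(q)|\lesssim G+Y$, because $|\alpha_w(q)-\alpha_w(q')|\lesssim Y$. The left-hand side is the modulus of a linear function on each cell, so it is at least half of its maximum on a quarter of the cell. The same argument then gives
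\begin{equation}\label{eq:align}
 |\alpha_w-\alpha_v|\lesssim Y\quad\text{and hence}\quad|\omega_w-\omega_v|\lesssim Y/\Delta\quad\text{near }p .
\end{equation}

\emph{Step 4: the cell averages.} Let $\vartheta_p(x)=\int_x^P(\bar k_p-k_p)$, which vanishes at the grid points. By Lemma~\ref{lem:kernel}(b), $|\vartheta_p'|\lesssim\Delta/h^2$ and $|\vartheta_p|\lesssim\Delta^2/h^2$. Put $e_v=\omega_v\vartheta_p$ and $e_w=\omega_w\vartheta_{p'}$. Since the speeds are constant on cells, $\bar m_v-m_v$ has total mass zero, and
\[
 (\bar m_v-m_v)\bigl((-\infty,\alpha_v(x))\bigr)=e_v(x),\qquad\int\pi_v\dd(\bar m_v-m_v)=\int e_v(x)\dd x .
\]
The same holds for~$w$. Note that $Y\Delta/h^2=Z/d(p)$.

If $\beta\geq\Delta$, then $\beta\geq\rho\,d(p')/2$ as well. So \eqref{eq:speed} gives $|e_v|\lesssim Z/d(p)$ and $|e_w|\lesssim Z/d(p')$, on supports of length $\mathcal{O}(h(p))$ and $\mathcal{O}(h(p'))$, respectively.

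If $\beta<\Delta$, then $|\vartheta_{p'}-\vartheta_p|\lesssim\beta\Delta/h^2$, and \eqref{eq:speed} and~\eqref{eq:align} give
\[
 |e_w-e_v|\leq\omega_w|\vartheta_{p'}-\vartheta_p|+|\omega_w-\omega_v|\,|\vartheta_p|\lesssim Z/d(p)
\]
on a support of length $\mathcal{O}(h)$. This compares the two nodes at equal levels. Comparing them at equal times adds $\lesssim|\alpha_w-\alpha_v|\,\Delta/h^2\lesssim Z/d(p)$, because $\bar m_v-m_v$ and $\bar m_w-m_w$ have densities $\lesssim\Delta/h^2$ in absolute value.

In both cases, \eqref{eq:cum} and~\eqref{eq:lin} follow from Step~2. \qed
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:near}}
We may assume that $D_S^c(\hat\pi)$ is finite. Sum the bound of Lemma~\ref{lem:ord} over the ordinary edges, and use~\eqref{eq:cons}, Lemma~\ref{lem:particle}, and~\eqref{eq:gap}:
\[
 D(\pi)-D_S^c(\hat\pi)\leq D(\pi)-\langle f,\hat\pi\rangle\lesssim\frac\Gamma\eta+\frac\rho{\eta^2}\int\bar\sigma\lesssim\eta\Psi .
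\]
By the last bound in~\eqref{eq:gap} and the choice of~$C_1$, this gives $D_S^c(\hat\pi)\geq\Phi(\C^{1+2\eps})-\Psi$, as claimed. \qed

\medskip
We say that $\C$ \emph{controls} an integral potential~$\hat\pi$ if $\hat\pi$ satisfies the pins of~$\C$ and \eqref{eq:close} holds for every~$\pi$ that satisfies the pins of~$\C^2$.

\begin{corollary}\label{cor:near}
In time polynomial in $M$, $N$, $1/\eps$, and the encoding length, we can compute a set~$S$ such that $D_S^c(\hat\pi)\geq\Phi(\C^{1+\eps})-2\delta$ for each~$\hat\pi$ that is controlled by~$\C$.
\end{corollary}

\begin{proof}
Let $\kappa=1+\eps/(2N)$. For $j=0,\dots,N-1$, apply the construction to~$\C^{\kappa^j}$ with $\eps/(4N)$ in place of~$\eps$, and let $S$ be the union of the resulting sets. Lemma~\ref{lem:near} applies in each case, so $D^c_S(\hat\pi)\geq2E_{j+1}-E_j-\delta$ for $E_j=\Phi(\C^{\kappa^j})$. The claim follows from Lemma~\ref{lem:ladder} and $\kappa^N\leq1+\eps$. \qed
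\end{proof}

\subsection{Arbitrary Potentials}\label{sec:far}

We now choose pins that trace the range of all good potentials. Convexity then extends the bound of Corollary~\ref{cor:near} to every integral potential.

\begin{theorem}\label{thm:lagr}
Given $P$, $\eps$, and $\delta$, we can compute a set~$S$ with
\[
 \max_{f\in\F(S)}\bigl(P\val(f)-b(f)\bigr)\geq PF-(1+\eps)\OPT-6\delta
\]
in time polynomial in $1/\eps$ and the encoding length of the instance, $P$, and~$\delta$.
\end{theorem}

\begin{proof}
Let $\gamma_k=2^{-k}P/4$ for $k\geq0$, down to the first height with $2\gamma_k\leq2^{-N}$. Let $K$ be twice the number of pairs of an inner node and such a height, and let $M=256K$. Put $\kappa=1+\eps/(8N)$, and use Corollaries~\ref{cor:int} and~\ref{cor:near} with accuracy $\kappa-1$. A polynomially large~$N$ satisfies~\eqref{eq:N} for these parameters.

For each $c=\kappa^{4j}$ with $0\leq j<N$, we construct a set~$S$ such that all integral potentials~$\pi'$ satisfy
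\begin{equation}\label{eq:step}
 D_S^{c\kappa^3}(\pi')\geq2\Phi(\T^{c\kappa^4})-\Phi(\T^c)-5\delta .
\end{equation}
For the union of these sets, the theorem then follows from Lemma~\ref{lem:ladder}, \eqref{eq:weak}, and~\eqref{eq:minimax}.

\emph{The pins.} Let $L=\tilde\Phi(\T^c)+4\delta$. Call a pin \emph{cheap} if the system formed by~$\T^{c\kappa^4}$ and this pin has $\tilde\Phi\leq L$. Floors with $z=0$ are cheap, since $\Phi(\T^{c\kappa^4})\leq\tilde\Phi(\T^c)$. For each inner node~$v$ and each~$k$, binary search finds an integer~$z_{v,k}$ such that the floor $(z_{v,k},\gamma_k)$ at~$v$ is cheap, and either $z_{v,k}=T$ or the floor $(z_{v,k}+1,\gamma_k)$ is not cheap. We find ceilings symmetrically, and we treat them symmetrically below without further mention.

Let $\C_0$ consist of~$\T^{c\kappa^3}$ and these $K$ cheap pins, with their heights divided by~$16K$. For $z_{v,k}<T$, let $\C_{v,k}$ consist of~$\C_0$ and the floor $(z_{v,k}+1,2\gamma_k)$ at~$v$. As the floor $(z_{v,k}+1,\gamma_k)$ is not cheap,
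\begin{equation}\label{eq:expensive}
 \Phi(\C_{v,k}^{\kappa})>L .
\end{equation}
Let $S$ be the union of the sets of Corollary~\ref{cor:near} for~$\C_0$ and all~$\C_{v,k}$.

\emph{The box.} Let $\mathcal{B}$ be the convex set of integral potentials~$\hat\pi$ that satisfy the pins of~$\C_0$ and have $\hat\pi_v(z_{v,k})\leq2\gamma_k$ for all $v$ and~$k$. We claim that $\C_0$ controls each $\hat\pi\in\mathcal{B}$.

Let $\pi$ satisfy the pins of~$\C_0^2$, and fix $v$ and $\theta\in[0,T)$. If $\theta\geq z_{v,k}$ for all~$k$, then $\hat\pi_v(\theta)\leq2^{-N}$. Otherwise, the least~$k$ with $\theta<z_{v,k}$ gives $\hat\pi_v(\theta)\leq4\gamma_k\leq128K\pi_v(\theta)$. Together with the mirrored bounds on $P-\hat\pi_v(\theta)$, this yields~\eqref{eq:close}. Moreover, if $\hat\pi_v(z_{v,k})=2\gamma_k$, then $\C_{v,k}$ controls~$\hat\pi$ as well.

\emph{The segment.} Corollary~\ref{cor:int} provides an integral potential for~$\T^c$ and one for each of the $K$ cheap pins. Let $\pi^0$ be their convex combination with weights $3/4$ and $1/(4K)$, respectively. Then $D(\pi^0)\leq L-3\delta$. Since $\frac34\kappa+\frac14\kappa^5\leq\kappa^3$, the potential~$\pi^0$ satisfies~$\T^{c\kappa^3}$. It also satisfies the pins of~$\C_0$ with doubled heights. By~\eqref{eq:expensive}, it lies in~$\mathcal{B}$.

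Write $D_S$ for $D_S^{c\kappa^3}$, and let $\pi^x=(1-x)\pi^0+x\pi'$ for $0\leq x\leq1/2$. All of these potentials satisfy the pins of~$\C_0$, and $D_S(\pi^0)\leq L-3\delta$. If $\pi^{1/2}\in\mathcal{B}$, then convexity and Corollary~\ref{cor:near} give
\[
 D_S(\pi')\geq2D_S(\pi^{1/2})-D_S(\pi^0)\geq2\Phi(\T^{c\kappa^4})-L-\delta,
\]
which implies~\eqref{eq:step}.

Otherwise, the last point~$\pi^x$ of the segment in~$\mathcal{B}$ is controlled by some~$\C_{v,k}$. By~\eqref{eq:expensive}, we have $D_S(\pi^x)>L-2\delta>D_S(\pi^0)$. Convexity gives $D_S(\pi')>L-2\delta\geq\Phi(\T^{c\kappa^4})$, which again implies~\eqref{eq:step}. \qed
\end{proof}

\section{Approximation Algorithms}\label{sec:approx}

\subsection{Reaching the Demand}

We return to the original network. Theorem~\ref{thm:lagr} will produce a flow that misses the demand by an exponentially small amount. The next lemma closes this gap, which takes some work only for $F=F_{\max}$.

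\begin{lemma}\label{lem:round}
There is a number~$X$, computable from the instance in polynomial time, with the following property. From a dynamic flow $g\in\F(S)$ with $|g|\geq F-\delta$ and $X\delta\leq1$, we can compute in polynomial time a piecewise constant dynamic flow of value~$F$ and cost at most $b(g)+X\delta$.
\end{lemma}

\begin{proof}
Call a quantity \emph{small} if its absolute value is at most $\delta$ times a number of polynomial encoding length that depends only on the instance. If $F<F_{\max}$, we mix~$g$ with a maximum flow, which gets weight~$\delta$, and scale the result down to value~$F$.

Let $F=F_{\max}$. The function $\capa$ is convex and submodular, so there are a least and a greatest minimum cut, $a^-$ and~$a^+$. Both are integral by total unimodularity and can be found by linear programming. Call a pair $(e,\theta)$ with $e=(v,w)$ \emph{late} if $\theta\geq a_v^+$ and $\theta+\tau_e\geq a_w^+$, \emph{early} if $\theta<a_v^-$ and $\theta+\tau_e<a_w^-$, and \emph{central} otherwise. The \emph{window} of~$v$ is $[a_v^-,a_v^+)$.

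\emph{Static vectors.} A vector $x\in[0,u]$ \emph{fits} a cut~$a$ if $x_e=u_e$ whenever $r_e(a)>0$ and $x_e=0$ whenever $r_e(a)<0$. By Hoffman's error bound~\cite{Sch}, there is a number $\zeta>0$ of polynomial encoding length with $\capa(a)\geq F+\zeta\sum_v(a_v-a_v^+)$ for all cuts~$a$. By the minimax theorem, this inequality remains true if $\capa(a)$ is replaced by $\sum_ex_e^+r_e(a)$ for a suitable $x^+\in[0,u]$. Equality holds at~$a^+$. So $x^+$ fits~$a^+$ and has net inflow at least~$\zeta$ at each inner node with $a_v^+<T$.

Likewise, some~$x^-$ fits~$a^-$ and has net inflow at most~$-\zeta$ at each inner node with $a_v^->0$. The same argument with $\zeta=0$ gives a vector~$x^\circ$ that fits both cuts and has net inflow zero at each node with a non-empty window.

\emph{The central part of~$g$.} Since $\capa$ is constant on the segment from $a^-$ to~$a^+$, no~$r_e$ changes its sign there. For each cut~$a$ on this segment, $\capa(a)-\net(g,a)\leq\delta$ and $0\leq\ex_v(a_v)\leq\delta$ at all inner nodes.

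Suppose that $r_e$ does not vanish on the whole segment. The first inequality then bounds the integral of $|g_e-x_e^\circ|$ between $a_v$ and $a_w-\tau_e$ by~$\delta$. Integrate this bound along the segment. Each central unit interval of~$e$ receives as its weight the area of a non-degenerate polygon of polynomial encoding length. Hence, $g_e-x^\circ_e$ is small on all central pairs of~$e$.

If $r_e$ vanishes on the segment, the central pairs of~$e$ correspond exactly to the windows of both of its ends. If these are non-empty, let $\bar x_e$ be the mean of~$g_e$ on the central pairs. On all other edges, let $\bar x_e=x^\circ_e$. Then $\bar x$ has small net inflow at each node with a non-empty window. Decompose $x^\circ-\bar x$ conformally into paths and cycles, and omit the cycles. The new vector~$x^\circ$ keeps its properties, and $x^\circ-\bar x$ is small.

\emph{The correction.} Let $f'$ equal~$x^\circ$ on central pairs and~$g$ elsewhere. Its cost, and its excesses outside the interiors of the windows, differ from those of~$g$ by small amounts. Let $f^0$ equal $x^-$, $x^\circ$, and~$x^+$ on early, central, and late pairs, respectively, restricted to $[0,T-\tau_e)$.

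For both pseudoflows, $\ex_v$ is constant on the window of~$v$, and the net flow across~$a^+$ is~$F$. For~$f^0$, the slope of $\ex_v$ is at least~$\zeta$ after the window and at most~$-\zeta$ before it. Indeed, $x^\circ$ agrees with~$x^\pm$ on all edges with $r_e(a^\pm)\neq0$, and the restriction only strengthens these bounds. For~$f'$, the excess never drops below its value on the window by more than a small amount.

All breakpoints are integral. So mixing~$f'$ with a small weight of~$f^0$ yields a pseudoflow whose excesses are minimal on the windows. It has $\val=F$, and its cost exceeds $b(g)$ by a small amount. Its breakpoints are those of~$g$ and the times $a_v^\pm$ and $a_v^\pm-\tau_e$. A linear program finds a pseudoflow that is at least as good, and Lemma~\ref{lem:trim} completes the proof. \qed
\end{proof}

\subsection{The Approximation Scheme}

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that computes a dynamic flow of value exactly~$F$ with horizon~$T$ and cost at most $(1+\eps)\OPT$, in time polynomial in $1/\eps$ and the encoding length of the instance. The flow has polynomially many breakpoints, all of which are integral.
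\end{theorem}

\begin{proof}
A maximum dynamic flow computation on the edges without fees settles the case $\OPT=0$. Otherwise, $1\leq\OPT\leq B_0:=T\sum_eu_eb_e$, because the time-expanded network has an integral optimum.

Let $\eps<1/10$ and $P_{\max}=2B_0X/\eps$. Apply Theorem~\ref{thm:lagr} with $\delta=\eps/6$ to each price $P=(1+\eps)^j\eps/F\leq P_{\max}$, $j\geq0$, and let $S$ be the union of the resulting sets. The function
\[
 \phi(P)=\min_{f\in\F(S)}\bigl(b(f)+P\,(F-\val(f))\bigr)
\]
is concave with $\phi(0)=0$, so $\phi(P)/P$ is non-increasing. We have $\phi(P)\leq\eps$ for $P\leq\eps/F$, and $\phi(P)\leq(1+2\eps)\OPT$ at the chosen prices. Hence, $\phi\leq(1+4\eps)\OPT$ on $[0,P_{\max}]$.

By the minimax theorem, the linear program that minimizes
\[
 b(f)+P_{\max}\,(F-\val(f))^+
\]
over $\F(S)$ has value at most $(1+4\eps)\OPT\leq2B_0$. Lemma~\ref{lem:trim} turns its solution into a dynamic flow of cost at most $(1+4\eps)\OPT$ and value at least $F-\eps/X$. We transfer this flow to the original network by using, for each subdivided edge, the flow on its first part, and we average over unit intervals. Lemma~\ref{lem:round} then gives a flow of value~$F$ and cost at most $(1+5\eps)\OPT$. A final averaging makes its breakpoints integral, and rescaling~$\eps$ shows the claim. \qed
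\end{proof}

The value~$F_{\max}$, and the least integral horizon that admits a given demand, can be found in polynomial time using~\cite{FF}. Theorem~\ref{thm:main} therefore covers both problems of Klinz and Woeginger~\cite{KW}.

\begin{corollary}
The minimum cost maximum dynamic flow problem and the minimum cost quickest flow problem each admit an FPTAS that approximates only the cost. \qed
\end{corollary}

For the budget-constrained problem, we add the scaling argument of~\cite[Lemma~3]{HKT}.

\begin{corollary}
There is an FPTAS for maximizing the value of a dynamic flow with horizon~$T$ and total usage fee at most $B\in\mathbb{N}_{\geq0}$.
\end{corollary}

\begin{proof}
If $B=0$ or $F_{\max}=0$, a maximum dynamic flow computation suffices. Otherwise, the optimum value~$F^*$ is at least $1/n_0$, where $n_0=1+\sum_eb_e$. Theorem~\ref{thm:main} extends to rational demands by scaling the capacities. Each demand up to~$F^*$ yields a flow of cost at most $(1+\eps)B$. Binary search over the multiples of $\eps/n_0$ thus finds a flow within this cost whose value is at least $(1-\eps)F^*$. Dividing it by $1+\eps$ meets the budget and retains a value of at least $(1-2\eps)F^*$. \qed
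\end{proof}

\section{Conclusion}

We have shown that minimum cost dynamic flows can be approximated to any accuracy in fully polynomial time without exceeding the deadline, lowering the demand, or overloading an edge. In particular, polynomially many changes of the flow rates always suffice for a cost within $1+\eps$ of the optimum. The degree of the running time is large, and we have made no attempt to reduce it. Our flows are fractional and may wait at nodes. Waiting does not lower the optimum cost~\cite{FS}, but we do not know whether compact near-optimal flows without waiting can be computed as well. It also remains open whether the scheme can be made combinatorial or strongly polynomial, as the static schemes of~\cite{HKT} are.

\end{document}
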